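# An Asymptotically Optimal Divergence for Histogram-based Chance Constraints at Small Risk Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Guan showed that a chance constraint over a $\phi$-divergence ball is a nominal chance constraint at a perturbed risk level $\alpha'<\alpha$. They measured the value of data by the growth of $\alpha'$ with the sample size $N$. We ask which $\phi$ gives the largest $\alpha'$ that is safe at finite $N$, when the nominal distribution is a histogram on $B$ bins and any set of bins may be a violation set.

We construct a single divergence $\phi_\star$, independent of $N$, $B$ and $\alpha$. At any fixed confidence level, it is safe with radius $(B+O(\sqrt B))/N$ for every $N$ and every true distribution. For $\alpha\le0.1$, no divergence with a deterministic radius reaches the same level safely with fewer than $(1-O(B^{-1/2}))N$ samples.

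We also show that the asymptotic chi-square radius is safe at every sample size when used with the likelihood divergence. This holds for $\alpha\le0.1$, confidence at least 95% and $B\ge40$. It also holds for any fixed risk and confidence levels once $B$ is large, because the sharp constant over all risk levels is $(\ln2)^2<1/2$. Yet the same ball can miss the true distribution with probability tending to one.

*Key words:* chance constraints; $\phi$-divergence; value of data; sparse multinomials

## 1 Introduction

### 1.1 Motivation and Literature Review

A data-driven chance constraint (DCC) limits the violation probability to $\alpha$ under every distribution near an estimate. For a $\phi$-divergence ball of radius $d$, Jiang and Guan [14] reduce the DCC to a nominal constraint at a level $\alpha'$, and they call $\mathrm d\alpha'/\mathrm dN$ the value of data. For a histogram on $B$ bins and confidence $1-\beta$, they follow Pardo [21] and propose

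$$d=\phi''(1)\,\chi^2_{B-1,1-\beta}/(2N).\tag{1}$$

The radius (1) is justified as $N\to\infty$ and depends only on $\phi''(1)$, whereas $\alpha'$ depends on the whole function $\phi$. A decision maker can therefore raise $\alpha'$ simply by changing $\phi$. How far can this go before the solutions become unsafe, and which divergence makes the most of the data?

The choice of $\phi$ is discussed by Ben-Tal et al. [4] and Bayraksan and Love [3]. Van Parys et al. [22] prove that the likelihood divergence is optimal when $B$ is fixed and $\beta$ decays exponentially in $N$. Our optimality result concerns the opposite regime, with many bins and fixed $\beta$. Lam [18] and Gupta [12] show that an ambiguity set can give valid guarantees without covering the true distribution, and we use this idea.

Finite-sample radii are known for the likelihood divergence. The union bound over events used by Weissman et al. [23] gives $(B\ln2+\ln(1/\beta))/N$. The inequalities of Mardia et al. [19], Agrawal [1, 2], and Guo and Richardson [11] give true confidence sets. Coverage at every $N$ needs a leading term above $0.55B/N$ (Proposition 2), in line with the known failure of the chi-square approximation in sparse tables [17]. Sharp constants are known for two related quantities, the $\ell_1$ error [13, 16] and the expected missing mass [5].

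To our knowledge, the largest safe level $\alpha'$ has not been determined. We obtain the following results at a fixed confidence level.

- For $\alpha\le0.1$, we determine the sample size needed for any level $a<\alpha$ up to a factor $1+O(B^{-1/2})$, uniformly in $\alpha$ and $a$. One divergence attains all these sample sizes (Theorems 1 and 2).
- For large $B$ and $a$ close to $\alpha$, the radius (1) needs about $2.47(1-\alpha)$ times as much data as this divergence (Proposition 1).
- For the likelihood divergence, we lower the constant $\ln2$ to $(\ln2)^2$, which is sharp at $\alpha=1/2$. We also show that (1) is safe for every $N$ when $\alpha\le0.1$, $\beta\le0.05$ and $B\ge40$ (Theorem 3).

### 1.2 Model Settings and Safe Risk Levels

Let $P=(p_1,\dots,p_B)$ be the unknown distribution of the bins. We observe $N$ independent draws, with counts $N_j$ and histogram $\hat P=(N_j/N)_j$. Let $\phi$ be convex on $[0,\infty)$ and finite on $(0,\infty)$, with $\phi(1)=0$. As in [14],

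$$D_\phi(Q\|\hat P)=\sum_j\hat p_j\,\phi(q_j/\hat p_j),\qquad 0\,\phi(q/0)=q\lim_{s\to\infty}\phi(s)/s,$$

and $0\,\phi(0/0)=0$. A decision determines the set $E$ of bins on which its constraints can fail. The DCC with radius $d>0$ *accepts* $E$ if $Q(E)\le\alpha$ whenever $D_\phi(Q\|\hat P)\le d$.

The next lemma is the reformulation of [14] in a form that allows empty bins. Put

$$\Delta_\phi(q,a)=a\,\phi\Big(\frac qa\Big)+(1-a)\,\phi\Big(\frac{1-q}{1-a}\Big).$$

**Lemma 1** *A nonempty set $E$ is accepted if and only if $\hat P(E)\le\alpha'$, where*
$$\alpha'=\max\{a\in[0,\alpha]:\Delta_\phi(\alpha,a)\ge d\},\qquad\max\emptyset=-\infty.$$

*Proof:* Acceptance requires $a=\hat P(E)\le\alpha$. By Jensen's inequality, the least divergence of a distribution with $Q(E)=q$ is $\Delta_\phi(q,a)$. It is attained by rescaling $\hat P$ on $E$ and on its complement, using any bin of $E$ if $a=0$. This function of $q$ is convex and vanishes at $a$. Hence no $q>\alpha$ is feasible exactly when $\Delta_\phi(\alpha,a)\ge d$. By convexity, $\Delta_\phi(\alpha,\cdot)$ is nonincreasing on $[0,\alpha]$. ∎

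**Definition 1** *A set $E$ is* bad *at level $a$ if $\hat P(E)\le a$ and $P(E)>\alpha$. The level $a$ is* safe *if, for every $P$, a bad set exists with probability at most $\beta$. A DCC is safe if its level $\alpha'$ is.*

This is exactly what a guarantee for all linear models on $B$ bins requires. To see this, let $\xi$ be the $j$th unit vector on bin $j$. Impose a DCC on $\xi^\top x\le0$, and maximize $\sum_jp_jx_j$ over $x\in[0,1]^B$. An optimal solution violates the true chance constraint whenever a bad set exists. Models with few possible violation sets may admit larger levels.

Section 2 constructs the optimal divergence and computes its value of data. Section 3 treats the likelihood divergence, Section 4 compares sample sizes, and Section 5 concludes.

**Notation and Standard Facts.** We write $L=\ln(1/\beta)$ and

$$H(y\|x)=y\ln(y/x)-y+x,\qquad \mathrm{kl}(a\|\alpha)=H(a\|\alpha)+H(1-a\|1-\alpha).$$

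We have $H(y\|x)\ge(x-y)^2/(2x)$ for $y\le x$, and the reverse inequality for $y\ge x$. The standard normal density and upper tail are $\nu$ and $\bar\Phi$. We use three standard facts.

- **(F1)** A convex function has no larger expectation under $\mathrm{Bin}(N,p)$ than under $\mathrm{Poi}(Np)$.
- **(F2)** Multinomial counts are negatively associated [15]. In particular, $\mathbb E\prod_jg_j(N_j)\le\prod_j\mathbb Eg_j(N_j)$ for nonnegative functions $g_j$ that are all nonincreasing or all nondecreasing.
- **(F3)** If $X\sim\mathrm{Poi}(n)$ for an integer $n\ge1$, then $\Pr\{X<n\}\le\frac12-\frac13\Pr\{X=n\}$. This is Ramanujan's inequality; see [8].

## 2 DCC with the Optimal Divergence

### 2.1 Construction of the Divergence

Let $X\sim\mathrm{Poi}(m)$ and $F_m(k)=\Pr\{X\le k\}$. For $m>0$ and an integer $k\ge0$, the *split* $(m,k)$ is the point

$$(x,y)=\big(mF_m(k),\ mF_m(k-1)\big).$$

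Suppose a bin with expected count $m$ joins $E$ whenever its count is at most $k$. Under the Poisson approximation, $x$ and $y$ are its expected contributions to $NP(E)$ and $N\hat P(E)$.

For $\gamma>1$, define

$$c(\gamma)=\sup_{m>0}\mathbb E(m-\gamma X)_+=\sup_{\text{splits}}(x-\gamma y).$$

For $x,y,s\ge0$, define

$$\Psi(x,y)=\sup_{\gamma>1}\frac{(x-\gamma y)_+}{c(\gamma)},\qquad\phi_\star(s)=\Psi(s,1).\tag{2}$$

Let $\theta=\theta(\gamma)\in(0,1)$ solve $\theta=1-e^{-\theta\gamma}$. It increases from 0 to 1 as $\gamma$ increases from 1 to $\infty$. The following lemma is proved in Appendix B.

**Lemma 2**

*(i) $c(\gamma)\ge1/e$, with equality for $\gamma\ge3$. For $\gamma\le2$, also $c(\gamma)\ge\gamma^2/(4\pi(\gamma-1))$.*

*(ii) $1/(2\pi)\le\theta c(\gamma)\le1/e$.*

*(iii) $eH(y\|x)\le\Psi(x,y)\le\pi(x-y)^2/x$ for $0\le y<x$.*

*(iv) The supremum defining $c(\gamma)$ is unchanged if restricted to splits with $F_m(k)>0.102$. We call these splits* heavy.

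By (i), when $y<x$ the supremum in (2) is attained at some $\gamma\in(1,3]$. The function $\phi_\star$ is convex, vanishes on $[0,1]$, and has slope $e$ at infinity. Hence $\Delta_{\phi_\star}(\alpha,a)=\Psi(\alpha,a)$ for $a\le\alpha$.

### 2.2 Safety of the DCC

Put $\omega(m)=me^{1-m}$ for $m\le1$ and $\omega(m)=1$ for $m\ge1$. Let $B_P=\sum_j\omega(Np_j)\le B$. The next lemma is proved in Appendix C, where the use of negative association follows McAllester and Ortiz [20] and Agrawal [2].

**Lemma 3** *For $\gamma>1$, the variable $T_\gamma=\sum_j(Np_j-\gamma N_j)_+$ satisfies*
$$\mathbb ET_\gamma\le c(\gamma)B_P,\qquad \mathbb Ee^{\theta T_\gamma/2}\le(5/4)^B,$$
$$\Pr\big\{\theta(T_\gamma-\mathbb ET_\gamma)>1.05\sqrt{B_PL}+L\big\}\le\beta.$$

**Theorem 1** *Let $\alpha,\beta\in(0,1)$ and $R=B+7\sqrt{BL}+7L$. Every level $a\in[0,\alpha)$ with $N\Psi(\alpha,a)\ge R$ is safe. In particular, the DCC with divergence $\phi_\star$ and radius $R/N$ is safe for every $N$.*

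*Proof:* Choose $\gamma$ attaining $\Psi(\alpha,a)$. If $E$ is bad, then

$$T_\gamma\ge N\big(P(E)-\gamma\hat P(E)\big)>N(\alpha-\gamma a)\ge c(\gamma)R.$$

By Lemma 3 and Lemma 2(ii), with probability at least $1-\beta$,

$$T_\gamma\le c(\gamma)\big[B_P+2\pi(1.05\sqrt{B_PL}+L)\big]\le c(\gamma)R.$$

The last claim follows from Lemma 1. ∎

For a given $P$, this proof allows $B_P$ in place of $B$. Since $B_P$ can be bounded from the data, only occupied bins need to be counted. The following corollary is proved in Appendix D. Cohen et al. [9] give empirical bounds of this kind for total variation.

**Corollary 1** *Allow countably many bins, and let $\hat B=e\,\#\{j:N_j=1\}+\#\{j:N_j\ge2\}$. Use $\phi_\star$ with radius $(\sqrt{\hat B}+10\sqrt L)^2/N$. With probability at least $1-3\beta$, every accepted set has $P(E)\le\alpha$.*

### 2.3 Optimality of the Divergence

**Theorem 2** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Suppose that $0\le a<\alpha\le0.1$ and*
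$$N\Psi(\alpha,a)\le B-C_\eta\sqrt B.$$
*Then, for some $P$ on $B$ bins, a bad set at level $a$ exists with probability at least $1-\eta$.*

*Proof:* Put $t=2/\sqrt\eta$ and $C_\eta=2\cdot10^5t$; we do not optimize this constant. The hypothesis implies $\sqrt B\ge C_\eta$.

**(Reserving a margin)** The convex function $\psi(u)=\Psi(1,1-u)$ on $[0,1]$ satisfies $0\le\psi(u)\le\pi u^2$ and has slopes at most $3e$. Its slope at $u$ is therefore at most $\psi(2u)/u\le4\pi u$ for $u\le1/2$, and at most $6eu$ otherwise. Both bounds are at most $17u$. Lemma 2(iii) also gives $(x-y)^2/x\le\Psi(x,y)$. By homogeneity, for $0\le y<x$,

$$\Psi\big(x,(y-t\sqrt x)_+\big)\le\Psi(x,y)+17t\big(\sqrt{\Psi(x,y)}+t\big).\tag{3}$$

Choose $\alpha_+\in(\alpha,0.101]$ with $N\Psi(\alpha_+,a)\le N\Psi(\alpha,a)+1$. Set $x_0=N\alpha_+$ and $y_0=(Na-t\sqrt{x_0})_+$. Then (3) gives

$$\Psi(x_0,y_0)<w:=B-64t\sqrt B.$$

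**(Decomposing into splits)** Let $\mathcal R$ be the convex hull of the origin and the heavy splits, plus the cone $\{(u,v):u\le0\le v\}$. By Lemma 2, its support function in direction $(1,-\gamma)$ is $c(\gamma)$ for $\gamma>1$ and is infinite for $\gamma\le1$. Thus its closure meets the nonnegative quadrant in $\{\Psi\le1\}$.

If $y_0>0$, the point $(x_0,y_0)/w$ is interior to this closure, so it belongs to $\mathcal R$. If $y_0=0$, it lies between the origin and the heavy split $(1/e,0)$. Carathéodory's theorem now gives at most three heavy splits $(m_i,k_i)$, with coordinates $(x_i,y_i)$, and weights $w_i>0$. After scaling the weights down if necessary,

$$\sum_iw_i\le w,\qquad\sum_iw_ix_i=x_0,\qquad\sum_iw_iy_i\le y_0.$$

**(Constructing $P$)** Write $F_i=F_{m_i}(k_i)>0.102$, and set

$$n_i=\lceil w_i+20t\sqrt B\rceil,\qquad r_i=\lfloor n_iF_i-t\sqrt{n_i}\rfloor.$$

Then $\sum_in_i\le B-1$ and $n_i\ge4\cdot10^6t^2$. Since $r_i\ge n_iF_i-2t\sqrt{n_i}$, we obtain

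$$r_i\ge w_iF_i,\qquad r_i\ge0.101\,n_i.$$

Create a group of $n_i$ bins, each of probability $w_ix_i/(Nr_i)$. The groups have total mass at most $\alpha_+/0.101\le1$. Put the remaining mass on one further bin.

**(Finding a bad set)** First draw $M\sim\mathrm{Poi}(N)$ samples, so that the counts $Z_j$ are independent Poisson variables. In group $i$, represent $Z_j$ as a thinning of $X_j\sim\mathrm{Poi}(m_i)$ with retention probability $w_iF_i/r_i\le1$.

By Chebyshev's inequality, every group $i$ has at least $r_i$ bins with $X_j\le k_i$, except with probability $3/(4t^2)$. Let $E$ consist of the first $r_i$ such bins of each group. Then $P(E)=\alpha_+>\alpha$.

Condition on the indicators of the events $\{X_j\le k_i\}$. The selected counts remain independent, and their sum has mean $\sum_iw_iy_i\le y_0$. Log-concavity of $F_m$ gives

$$\mathbb E[X(X-1)\mid X\le k]=\frac{m^2F_m(k-2)}{F_m(k)}\le\mathbb E[X\mid X\le k]^2.$$

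Thinning preserves this inequality, so the variance of the sum is at most its mean. If $y_0=0$, the sum is zero. Otherwise it exceeds $Na=y_0+t\sqrt{x_0}$ with probability at most $1/t^2$. Hence, except with probability $2/t^2$, some set has $P(E)>\alpha$ and $\sum_{j\in E}Z_j\le Na$.

When $M\ge N$, such a set is bad for the first $N$ draws. The event $\{M\ge N\}$ is independent of these draws and has probability at least $1/2$ by (F3). So the first $N$ draws have no bad set with probability at most $4/t^2=\eta$. ∎

**Corollary 2** *Fix $\beta$, and let $C=C_\eta$ with $\eta=(1-\beta)/2$. Let $\alpha\le0.1$ and $B>C^2$. Suppose that some divergence with a deterministic radius is safe at sample size $N$ and has level $\alpha'\ge0$. Then the DCC of Theorem 1 has level at least $\alpha'$ at every sample size*
$$N'\ge N\,\frac{B+7\sqrt{BL}+7L}{B-C\sqrt B}=\big(1+O(B^{-1/2})\big)N.$$

*Proof:* Theorem 2 gives $N\Psi(\alpha,\alpha')>B-C\sqrt B$. Hence $N'\Psi(\alpha,\alpha')\ge R$. ∎

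**Remark 1** If $\phi$ grows superlinearly, then $\alpha'\ge0$ at every radius. This covers the KL divergence and the $\chi$ divergence of order 2 used in [14]. For $\alpha\le0.1$, no radius makes these DCCs safe when $N\le(B-C\sqrt B)/(e\alpha)$.

### 2.4 The Value of Data

Let $\kappa=\max_z\nu(z)^2/\bar\Phi(z)\approx0.405$. This maximum also underlies the classical 27% rule for grouping normal observations [10]. The following proposition is proved in Appendix E.

**Proposition 1** *The DCC of Theorem 1 accepts no nonempty set when $N<R/(e\alpha)$. For $N\ge R/(e\alpha)$,*
$$\alpha'(N)=\max_{1<\gamma\le3}\frac{\alpha-c(\gamma)R/N}{\gamma}.$$
*If $\gamma_N$ is a maximizer, then wherever the derivative exists,*
$$\mathrm{VoD}_\alpha=\frac{\mathrm d\alpha'}{\mathrm dN}=\frac{R\,c(\gamma_N)}{\gamma_NN^2}.$$
*Moreover, $\Psi(1,1-u)\sim u^2/\kappa$ as $u\downarrow0$. Hence $\alpha-\alpha'(N)\sim\sqrt{\kappa\alpha R/N}$ as $N\to\infty$.*

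For comparison, suppose that $\phi''(1)>0$ and that the radius is (1). A Taylor expansion in Lemma 1 gives

$$\alpha-\alpha'\sim\sqrt{\alpha(1-\alpha)\chi^2_{B-1,1-\beta}/N}.$$

For small margins, the ratio of the two sample sizes therefore tends to $(1-\alpha)/\kappa\approx2.47(1-\alpha)$ as $B\to\infty$.

## 3 DCC with the Likelihood Divergence

We now take $\phi(s)=s-1-\ln s$. Then $D_\phi(Q\|\hat P)=\sum_j\hat p_j\ln(\hat p_j/q_j)$, $\Delta_\phi(\alpha,a)=\mathrm{kl}(a\|\alpha)$, and $\phi''(1)=1$. The key inequality is proved in Appendix F. Its extremal case is the optimization familiar from Bloom filters [6].

**Lemma 4** *For all $m>0$ and integers $k\ge0$,*
$$m\,\mathrm{kl}\big(F_m(k-1)\,\|\,F_m(k)\big)\le(\ln2)^2=0.4804\ldots,$$
*with equality at $k=0$ and $m=\ln2$.*

**Theorem 3** *Consider the DCC with the likelihood divergence.*

*(i) If $\alpha\le0.1$, $\beta\le0.05$ and $B\ge40$, the radius (1) is safe for every $N$.*

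*(ii) Let $\alpha,\beta\in(0,1)$ and $\varepsilon>0$. For $B\ge B_0(\alpha,\beta,\varepsilon)$, the radius $((\ln2)^2+\varepsilon)B/N$ is safe for every $N$. Consequently, so is (1) for $B\ge B_1(\alpha,\beta)$.*

*(iii) At $\alpha=1/2$, the constant $(\ln2)^2$ in (ii) cannot be reduced.*

*Proof:* (i) Let $0<a<\alpha$, and choose $\gamma$ with $1-\theta=a/\alpha$. A bad set forces

$$\theta T_\gamma>\theta N(\alpha-\gamma a)=NH(a\|\alpha).$$

The quadratic bounds on $H$ give $H(a\|\alpha)\ge(1-\alpha)\,\mathrm{kl}(a\|\alpha)$. We apply Lemma 3 and, separately, Chernoff's bound to each of the $2^B$ sets. The probability of a bad set is at most

$$\min\big\{(5/4)^Be^{-0.45N\mathrm{kl}(a\|\alpha)},\ 2^Be^{-N\mathrm{kl}(a\|\alpha)}\big\}.$$

Letting $a\downarrow0$ covers $a=0$. It remains to check that

$$\tfrac12\chi^2_{B-1,1-\beta}\ge\min\Big\{\frac{B\ln(5/4)+L}{0.45},\ B\ln2+L\Big\}\quad\text{for }B\ge40,\ L\ge\ln20.\tag{4}$$

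This is done in Appendix G.

(ii) By continuity, after halving $\varepsilon$, it suffices to treat $0<a<\alpha$ with

$$S:=N\,\mathrm{kl}(a\|\alpha)\ge((\ln2)^2+\varepsilon)B.$$

Put $\lambda_0=a/\alpha$ and $\lambda_1=(1-a)/(1-\alpha)$, and define

$$\ell_i(m,n)=n\ln\lambda_i-m(\lambda_i-1),\qquad Z=\sum_j\max_{i=0,1}\ell_i(Np_j,N_j).$$

If $E$ is bad, choosing $\ell_0$ on $E$ and $\ell_1$ elsewhere shows that $Z>S$.

For each $m$, the maximum selects $\ell_0$ up to some count $k$ and $\ell_1$ beyond it. Let $(x,y)$ be the split $(m,k)$. The Poisson expectation of the maximum is

$$\ell_0(x,y)+\ell_1(m-x,m-y)\le H(y\|x)+H(m-y\|m-x)\le(\ln2)^2,$$

by Lemma 4. Thus (F1) gives $\mathbb EZ\le(\ln2)^2B$.

Put $b=\lambda_1-\lambda_0=(\alpha-a)/(\alpha(1-\alpha))$ and $\gamma=\ln(\lambda_1/\lambda_0)/b>0$. The sum $\sum_j\ell_1(Np_j,N_j)$ is deterministic. So $Z-\mathbb EZ=b(T_\gamma-\mathbb ET_\gamma)$, with $T_\gamma$ given by the formula in Lemma 3.

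**Case 1.** If $\gamma\le2$, changing one draw changes $T_\gamma$ by at most 2. By McDiarmid's and Pinsker's inequalities [7], with probability at least $1-\beta$,
$$Z-\mathbb EZ\le b\sqrt{2NL}\le\frac{\sqrt{SL}}{\alpha(1-\alpha)}.$$

**Case 2.** If $\gamma>2$, then $\theta\ge1/2$. Also $b\le1/(1-\alpha)$. By Lemma 3, with probability at least $1-\beta$,
$$Z-\mathbb EZ\le\frac{2(1.05\sqrt{BL}+L)}{1-\alpha}.$$

For large $B$, both bounds are below $S-(\ln2)^2B$, uniformly in $N$, $a$ and $P$. This proves safety. The claim about (1) follows because $\chi^2_{B-1,1-\beta}/(2B)\to1/2$.

(iii) Let $0<c_0<(\ln2)^2$, and choose $\lambda\in(c_0/\ln2,\ln2)$. Take $P$ uniform and $N=\lfloor\lambda B\rfloor$. For large $B$, the radius $c_0B/N$ is below $\mathrm{kl}(0\|1/2)=\ln2$, so the set of empty bins is accepted. Its true mass converges in probability to $e^{-\lambda}>1/2$. ∎

Theorem 3 concerns indicator losses, which take two values. It fails for losses with three values.

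**Proposition 2** *Fix $\beta$, let $P$ be uniform, and let $N=B\to\infty$. With probability tending to one, the likelihood ball of radius (1) excludes $P$. Moreover, some data-dependent loss with three values has a true expectation strictly above its worst-case expectation over the ball.*

*Proof:* Merge the bins into three cells, according to whether their count is 0, 1, or at least 2. The true cell masses converge in probability to $(1/e,1/e,1-2/e)$, and the empirical masses to $(0,1/e,1-1/e)$. Their divergence tends to

$$(1-1/e)\ln\frac{e-1}{e-2}>0.55,$$

while the radius tends to $1/2$. Merging cannot increase divergence, so the merged $P$ lies outside the compact convex image of the ball. A separating linear functional on the three cells is the required loss. ∎

## 4 Numerical Comparison

Table 1 lists the limiting number of samples per bin needed to reach $\alpha'=a$, for $\alpha=0.1$, fixed $\beta$, and $B\to\infty$. The entries are rounded evaluations of the displayed formulas and are not used in any proof.

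| Method | $N/B$ | $a=0$ | $a=0.02$ | $a=0.05$ | $a\uparrow\alpha$ |
|---|---|---|---|---|---|
| $\phi_\star$ | $1/\Psi(\alpha,a)$ | 3.68 | 5.59 | 15.0 | $0.0405/(\alpha-a)^2$ |
| Likelihood, radius (1) | $1/(2\,\mathrm{kl})$ | 4.75 | 9.75 | 29.9 | $0.090/(\alpha-a)^2$ |
| Likelihood, union bound | $(\ln2)/\mathrm{kl}$ | 6.58 | 13.5 | 41.5 | $0.125/(\alpha-a)^2$ |

Table 1: Samples per bin needed for a safe perturbed risk level

The lower-order terms in $R$ reduce the gain for moderate $B$. For $\beta=0.05$ and $a\uparrow\alpha$, the second method needs about 1.1 times as much data as the first at $B=100$. The factor is about 1.7 at $B=1000$ and 2.2 in the limit.

## 5 Conclusion

We determined the largest safe perturbed risk level, to first order in sample size, for histograms with many bins, arbitrary violation sets, fixed confidence and $\alpha\le0.1$. One divergence attains it at all sample sizes. We also gave conditions under which the chi-square radius makes the likelihood DCC safe for every $N$, even when its ball fails as a confidence set. We have not determined the largest $\alpha$ for which $\phi_\star$ remains optimal, or the optimal coefficient of $\sqrt B$.

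## Appendix A A Gamma Tail Bound

For real $n>0$, let $A_n=\sqrt{2\pi}\,n^ne^{-n}/\Gamma(n+\frac12)$. Stirling's formula for $\Gamma(n+\frac12)$, with its remainder, gives $1\le A_n\le e^{1/(24n)}$. For $t>0$, put $z=\sqrt{2H(n\|t)}$, so that

$$t^ne^{-t}/\Gamma(n+\tfrac12)=A_n\nu(z).\tag{5}$$

**Lemma 5** *If $G$ is a gamma variable with shape $n+\frac12$ and scale 1, then $\Pr\{G\ge t\}\ge A_n\bar\Phi(z)$ for $t\ge n$.*

*Proof:* Change variables from $t$ to $z$ on $(n,\infty)$. By (5), the gamma density becomes $A_n\nu(z)\cdot z\sqrt t/(t-n)$. The last factor is at least one because $z^2\ge(t-n)^2/t$. ∎

Consider a split $(m,k)$, and let $f=\Pr\{X=k\}$ and $n=k+\frac12$. Then $F_m(k)=\Pr\{G\ge m\}$, and the left side of (5) at $t=m$ equals $\sqrt m\,f$. In particular,

$$mf^2\le0.1683\quad(k=1),\qquad mf^2\le0.1646\quad(k\ge2).\tag{6}$$

## Appendix B Proof of Lemma 2

Write $g=\gamma-1$ and $\delta=x-y$. For $x>0$,

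$$x-\gamma y=\gamma\delta-gx\le\frac{\gamma^2}{4g}\cdot\frac{\delta^2}{x}.\tag{7}$$

For $\gamma\ge2$, we also use $x-\gamma y\le x-2y\le\delta^2/x$.

(i) The split $(m,k)=(1,0)$ gives $c(\gamma)\ge1/e$. For $m\le3$, we have $\mathbb E(m-3X)_+=me^{-m}\le1/e$. For $m\ge3$, the inequality $u_+\le e^{0.6u-1}/0.6$ gives

$$\mathbb E(m-3X)_+\le e^{-0.23m}/(0.6e)<1/e.$$

Since $c$ is nonincreasing, $c(\gamma)=1/e$ for $\gamma\ge3$.

Now let $\gamma\le2$. Put $n_0=\gamma^2/(2\pi g^2)\ge2/\pi$ and $n=\lceil n_0\rceil$, and use the split $(n,n-1)$. Stirling's formula and (F3) give

$$\delta\ge\sqrt{\frac n{2\pi}}\Big(1-\frac1{12n}\Big),\qquad x\le\frac n2-\frac\delta3.$$

Therefore

$$\frac{x-\gamma y}{g}\ge\frac{n_0}2-\frac{(\sqrt n-\sqrt{n_0})^2}{2}-\frac1{12}+\frac\delta3.$$

If $n=1$, the second term has size at most $0.021$, and $\delta/3>0.12$. If $n\ge2$, it has size at most $0.086$, and $\delta/3>0.18$. In both cases $c(\gamma)\ge gn_0/2=\gamma^2/(4\pi g)$.

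(ii) We have $\mathbb Ee^{\theta(m-\gamma X)}=1$ and $u_+\le e^{u-1}$, so $\theta c(\gamma)\le1/e$. The inequality $1-e^{-u}\ge u-u^2/2$ gives $\theta\ge2g/\gamma^2$. With (i), this proves the lower bound for $\gamma\le2$. For $\gamma\ge2$, use $\theta\ge1/2$ and $c(\gamma)\ge1/e$.

(iii) The upper bound follows from (i), (7) and the bound for $\gamma\ge2$. For $0<y<x$, choose $\gamma$ with $1-\theta=y/x$. Then $\theta(x-\gamma y)=H(y\|x)$, and (ii) gives the lower bound. For $y=0$, the lower bound is an equality.

(iv) We claim that every split with $F=F_m(k)\le0.102$ satisfies

$$\delta^2/x<0.317<1/\pi.\tag{8}$$

By (i), (7) and the bound for $\gamma\ge2$, such splits then have $x-\gamma y\le0.317\pi\,c(\gamma)$, which proves (iv).

If $k=0$, then $\delta^2/x=F\ln(1/F)<0.24$.

Let $k\ge1$, $n=k+\frac12$ and $A=A_n\le\bar A:=1.0282$. Lemma 5 at $t=n$ shows that $m>n$. Define $0<z_0\le z_1$ by

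$$A\bar\Phi(z_0)=F=\bar A\bar\Phi(z_1).$$

Lemma 5 at $t=m$ gives $z\ge z_0$. The ratio $\nu/\bar\Phi$ is increasing, so

$$\sqrt m\,f=A\nu(z)\le F\,\frac{\nu(z_0)}{\bar\Phi(z_0)}\le\bar A\nu(z_1).$$

Hence $\delta^2/x=mf^2/F\le\bar A\,\nu(z_1)^2/\bar\Phi(z_1)$.

The function $\nu^2/\bar\Phi$ decreases on $[1,\infty)$, because $\nu(z)/\bar\Phi(z)\le z+1/z$. It is below $0.3081$ at the point where $\bar\Phi=0.1$. Since $\bar\Phi(z_1)<0.1$ and $1.0282\cdot0.3081<0.317$, inequality (8) follows. ∎

## Appendix C Proof of Lemma 3

Fix a bin, and put $m=Np_j$, $V=e^{\theta(m-\gamma N_j)}$ and $Y=(\ln V)_+$. Then

$$\mathbb EV=e^{\theta m}(1-\theta p_j)^N\le1.$$

If $m\ge1$, (F1) gives $\mathbb EY\le\theta c(\gamma)$. Also $Y^n\le(n/e)^nV$, so $\mathbb EY^n/n!\le2/e^2$ for $n\ge2$.

If $m\le1$, then $Y=\theta m\,\mathbf 1\{N_j=0\}$, and $\Pr\{N_j=0\}\le e^{-m}$. In both cases,

$$\mathbb EY\le\theta c(\gamma)\,\omega(m),\qquad\mathbb EY^n/n!\le2e^{-2}\omega(m)\quad(n\ge2).$$

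Summing the first inequality over the bins bounds $\mathbb ET_\gamma$. The second gives, for $0<s<1$,

$$\ln\mathbb Ee^{s(Y-\mathbb EY)}\le\frac{2\omega(m)}{e^2}\cdot\frac{s^2}{1-s}.$$

Each $Y$ is nonincreasing in its count, so these bounds add by (F2). A variable whose log-moment generating function is at most $vs^2/(2(1-s))$ exceeds $\sqrt{2vL}+L$ with probability at most $e^{-L}$ [7, Section 2.4]. Taking $v=4B_P/e^2$ proves the tail bound.

Finally, $e^{Y/2}=\max\{1,\sqrt V\}\le1+V/4$. Another application of (F2) gives $\mathbb Ee^{\theta T_\gamma/2}\le(5/4)^B$. ∎

## Appendix D Proof of Corollary 1

Since $B_P\le eN$, the mean and tail bounds of Lemma 3 extend to countably many bins by monotone convergence.

A bin with probability $p$ and $m=Np$ contributes

$$1-(1-p)^N+(e-1)m(1-p)^{N-1}$$

to $\mu=\mathbb E\hat B$. For $m\ge1$, this is at least 1. For $m\le1$, it is at least $em(1-p)^{N-1}\ge me^{1-m}$. Thus $\mu\ge B_P$.

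Write $\hat B=eD_1-(e-1)D_2$, where $D_r=\#\{j:N_j\ge r\}$ and $\mathbb ED_r\le\mu$. By (F2), the usual Chernoff bounds apply to $D_1$ and $D_2$. With probability at least $1-2\beta$,

$$\hat B\ge\mu-(2e-1)\sqrt{2\mu L}-(e-1)L/3.$$

This implies $\sqrt\mu\le\sqrt{\hat B}+6.5\sqrt L$. On this event, the random radius is at least the deterministic radius $(B_P+7\sqrt{B_PL}+7L)/N$. By the proof of Theorem 1, the latter accepts a set with $P(E)>\alpha$ with probability at most $\beta$. ∎

## Appendix E Proof of Proposition 1

The inequality $\Psi(\alpha,a)\ge R/N$ holds exactly when $a\le(\alpha-c(\gamma)R/N)/\gamma$ for some $\gamma\in(1,3]$. Lemma 1 then gives the threshold and the formula for $\alpha'$. The derivative follows from the envelope theorem.

For a split, $\delta^2/x=mf^2/F_m(k)$. Put $z=(m-k)/\sqrt m$. As $m\to\infty$, the local and ordinary central limit theorems give, uniformly in $k$,

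$$\sqrt m\,f=\nu(z)+o(1),\qquad F_m(k)=\bar\Phi(z)+o(1).$$

Together with (8), this yields $\sup_k\delta^2/x\le\kappa+o(1)$. Splits with bounded $m$ contribute a bounded amount to $c(\gamma)$. Hence (7) gives $\limsup_{g\downarrow0}g\,c(1+g)\le\kappa/4$.

Conversely, let $z_*$ attain $\kappa$. Take $m=\kappa/(4g^2\bar\Phi(z_*))$ and $k=\lfloor m-z_*\sqrt m\rfloor$. Then $x\sim\kappa/(4g^2)$ and $\delta\sim\kappa/(2g)$. It follows that $c(1+g)\sim\kappa/(4g)$.

Only values $g<u/(1-u)$ contribute to $\Psi(1,1-u)$. Therefore, as $u\downarrow0$,

$$\Psi(1,1-u)\sim\max_{g>0}\frac{4g\,(u-g(1-u))}{\kappa}\sim\frac{u^2}\kappa.$$

Solving $\Psi(\alpha,\alpha')=R/N$ gives the last claim. ∎

## Appendix F Proof of Lemma 4

Put $p=F_m(k)$, $q=F_m(k-1)$, $f=p-q$ and $\rho=q/p$. The quantity to bound is $G_-+G_+$, where

$$G_-=mH(q\|p),\qquad G_+=mH(1-q\|1-p).$$

**Case $k=0$.** The sum is $\ln p\,\ln(1-p)$, which is symmetric about $1/2$. Its derivative has the sign of $(1-p)\ln(1-p)-p\ln p$. This function is concave on $[0,1/2]$ and vanishes at both endpoints. Hence the maximum is $(\ln2)^2$, attained at $p=1/2$.

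For $k\ge1$, we use two pairs of bounds. Suppose $X$ has conditional mean $u>0$ on an event of probability $r$. Jensen's inequality gives

$$re^{H(u\|m)}\le\mathbb E\big[(u/m)^Xe^{m-u}\big]=1.$$

Applying this to $\{X\le k\}$ and to its complement yields

$$G_-\le p\ln\frac1p,\qquad G_+\le(1-p)\ln\frac1{1-p}.\tag{9}$$

Next, let $h(\rho)=(\rho\ln\rho+1-\rho)/(1-\rho)^2$. This function is decreasing and is at most $1/(1+\rho)$. We have

$$G_-=h(\rho)\frac{mf^2}{p},\qquad G_+\le\frac{mf^2}{2(1-p)}.\tag{10}$$

We show that the sum is below $0.48$ in each remaining case.

**Case $k=1$, $m\le1.5$.** Here $G_-=me^{-m}(m-\ln(1+m))$. Its logarithmic derivative is at least $1/m-1+1/(1+m)>0$, so $G_-\le0.196$. Since $e^m-1-m\ge(m^2/2)e^{m/3}$, (10) gives $G_+\le me^{-4m/3}\le0.276$.

**Case $k=1$, $m\ge1.5$.** By (10), $G_-\le m^3e^{-m}/(2+m)$. This is maximized at $m=\sqrt6$, so $G_-\le0.286$. Also $1-p\ge0.442$, so (6) and (10) give $G_+\le0.191$.

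**Case $k\ge2$, $p\le0.3$.** By (6), (9) and (10), the sum is at most

$$0.3\ln(1/0.3)+0.1646/1.4<0.479.$$

**Case $k\ge2$, $0.3\le p\le0.75$.** We first check that $\rho\ge0.41$.

- If $k=2$, then $m<3.62$ because $F_{3.62}(2)<0.3$. Thus $\rho=(1+m)/(1+m+m^2/2)>0.41$.
- If $k\ge3$ and $m\le5.3$, then $q/f\ge3/m+6/m^2>0.77$, so $\rho>0.43$.
- If $k\ge3$ and $m\ge5.3$, then (6) gives $f<0.177$, so $\rho=1-f/p>0.41$.

Since $h(0.41)<0.645$, the sum is at most

$$0.1646\Big(\frac{0.645}p+\frac1{2(1-p)}\Big).$$

This function is convex and is below $0.472$ at both endpoints.

**Case $k\ge2$, $p\ge0.75$.** We have $f\le k^ke^{-k}/k!\le2e^{-2}$. Hence $\rho>0.63$ and $h(\rho)<0.577$. By (6), (9) and (10), the sum is at most

$$0.1646\cdot0.577/0.75+0.25\ln4<0.474.\qquad∎$$

## Appendix G Proof of Inequality (4)

Let $G$ be a gamma variable with shape $(B-1)/2$ and scale 1. The left side of (4) is the number $t(L)$ with $\Pr\{G\ge t(L)\}=e^{-L}$. The hazard rate of $G$ is increasing and at most one. Hence $t(L)$ is concave, with slope at least one.

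The two lines on the right side of (4) cross at a point $L_1\ge0.1614B>\ln20$. Their common value there is at most $0.8546B$. It therefore suffices to check (4) at $L=\ln20$ and at $L=L_1$. We apply Lemma 5 with $n=B/2-1$, noting that $n\ge19$ and $n\ge0.475B$.

At $L=\ln20$, the first line is at most $n+7.5$. We have

$$H(n\|n+7.5)\le H(19\|26.5)<1.18.$$

Thus $\Pr\{G\ge n+7.5\}\ge\bar\Phi(1.54)>0.05$, as required.

At $L=L_1$, we have

$$2H(n\|0.8546B)\le2B\,H(0.475\|0.8546)<0.2013B=:z^2.$$

Therefore

$$\Pr\{G\ge0.8546B\}\ge\bar\Phi(z)\ge\frac{e^{-z^2/2}}{\sqrt{2\pi}\,(z+1/z)}.$$

This is at least $e^{-L_1}$ provided that $e^{0.06B}\ge\sqrt{2\pi}\,(z+1/z)$. At $B=40$, the left side exceeds 11 and the right side is below 8.1. The logarithmic derivative of the right side is at most $1/(2B)<0.06$, so the inequality holds for all $B\ge40$. ∎
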